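# Necessary and Sufficient Null Space Conditions for Nuclear Norm Recovery of Almost Every Low-Rank Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm minimization is the standard convex method for recovering a low-rank matrix from linear measurements. The weak null space condition of Oymak and Hassibi, a strict inequality, guarantees that it recovers a given matrix. Yi and Xu showed that recovery is also possible when equality holds, and gave side conditions that decide this case. We study when those side conditions matter. For every linear operator on real or complex $n_1\times n_2$ matrices, we prove that the strict inequality holds at a rank-$r$ matrix if and only if all nearby rank-$r$ matrices are recovered. It is therefore necessary for almost every matrix. We then show that the non-strict inequality, with no side conditions, characterizes unique recovery of almost every matrix under every operator, provided that $(r-1)n_2>12n_1^2$ or $r<n_1<2r$, where $n_1\le n_2$. For real $2r\times2r$ matrices, this holds under every operator exactly when $r\notin\{1,2,4\}$. The proofs rest on a second variation formula for the null space condition and a rigidity lemma for Gram matrices.

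## 1. INTRODUCTION

Many problems in matrix completion, system identification and signal processing ask for a low-rank matrix $X$ given linear measurements $b=\mathcal A(X)$ [1, 2]. Minimizing the rank is intractable in general, and the usual substitute is
$$\text{minimize }\|Y\|_*\quad\text{subject to }\mathcal A(Y)=b.\tag{1}$$

The success of (1) is governed by the null space of $\mathcal A$. Conditions for recovering all matrices of rank at most $r$ were given in [3, 4]. For one given matrix, Oymak and Hassibi [4] proposed a strict inequality on the null space. Yi and Xu [5] showed that it is not necessary, and obtained an exact condition by analyzing the case of equality.

Later work refined this picture. Uniqueness was characterized through flat pieces of the nuclear norm sphere [6], through radial cones [7], and, along a line, through a scalar curvature [8]. The strict inequality is equivalent to sharp minimality and to the dual certificate conditions of [1], and it gives an error linear in the noise [9]. Quadratic growth was characterized in [10].

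These results test one matrix at a time. They do not say how often the equality case occurs for a given operator. It has probability zero for Gaussian operators, but that tells us nothing about a fixed one. The closest result for a fixed operator that we know is due to Gortler and Thurston [11]. They proved that a generic universally rigid framework has a positive semidefinite stress of maximal rank, and derived a consequence for strict complementarity in semidefinite programming.

In this paper we strengthen the theorem of [5] in two steps. First, for every operator, the matrices recovered through its equality case are exactly the recovered matrices on the boundary of the recovery region. The resulting almost-everywhere statement is a nuclear norm counterpart of [11]. Second, we remove the hypothesis of uniqueness, which [11] also makes. In the ranges stated in the abstract, almost every matrix that solves (1) is its unique solution. This second statement is false for some sizes, with counterexamples coming from the complex numbers, quaternions and octonions.

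Section 2 recalls the known conditions. Section 3 states the theorems and lemmas and proves the theorems. Section 4 makes a comparison with sparse recovery. The lemmas are proved in the Appendix.

**Notations.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\mathcal A$ is an $\mathbb F$-linear map on $\mathbb F^{n_1\times n_2}$ with null space $\mathcal N$. We put $n=\min(n_1,n_2)$ and assume $1\le r<n$. We write $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^*B)$, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $H^\dagger$ for the pseudoinverse. Smaller matrices are regarded as $n_1\times n_2$ matrices by padding with zeros. For sets of rank-$r$ matrices, "interior" and "almost every" refer to the manifold of all rank-$r$ matrices.

## 2. PRELIMINARIES

Let $X=U\Sigma V^*$ be a compact singular value decomposition of a rank-$r$ matrix, and let $[U\ \bar U]$ and $[V\ \bar V]$ be unitary. The *sign* of $X$ is $E=UV^*$. For a matrix $Q$, write
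$$[U\ \bar U]^*Q[V\ \bar V]=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad \varphi(E,Q)=\operatorname{Re}\operatorname{Tr}A+\|D\|_*.\tag{2}$$
The subgradients of the nuclear norm at $X$ are the matrices $W=E+\bar UZ\bar V^*$ with $\|Z\|\le1$ [12]. Thus $\varphi(E,Q)=\max_W\langle W,Q\rangle$ is the one-sided derivative of the nuclear norm at $X$ in the direction $Q$. It is continuous in $(E,Q)$ and invariant under unitary changes of coordinates on either side. Mirsky's inequality $\|X+tQ\|_*\ge\sum_i|\sigma_i(X)-t\sigma_i(Q)|$, valid for $t>0$ [13], gives
$$\varphi(E,Q)\ge\sum_{i>r}\sigma_i(Q)-\sum_{i\le r}\sigma_i(Q).\tag{3}$$

We consider three sets of rank-$r$ matrices, $\mathcal S\subseteq\mathcal R\subseteq\mathcal M$:

- $X\in\mathcal S$ if $\varphi(E,Q)>0$ for all nonzero $Q\in\mathcal N$. This is the condition of [4].
- $X\in\mathcal R$ if $X$ is *recovered*, meaning that it is the unique solution of (1).
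- $X\in\mathcal M$ if $\varphi(E,Q)\ge0$ for all $Q\in\mathcal N$. Equivalently, $X$ is a solution of (1).

**Weak null space condition from [5].** Let $X$ be real and square. For each $Q$, choose $\bar U,\bar V$ so that $D$ is diagonal and nonnegative. Then $X\in\mathcal R$ if and only if $X\in\mathcal M$ and every nonzero $Q\in\mathcal N$ with $\varphi(E,Q)=0$ has one of the following properties: $\operatorname{row}B\not\subseteq\operatorname{row}D$, or $\operatorname{col}C\not\subseteq\operatorname{col}D$, or the block matrix in (2) is not symmetric.

Membership in each of the three sets depends only on the sign. To see this for $\mathcal R$, let $X$ and $X'$ have the same sign. Then $X'-\varepsilon X$ also has that sign for small $\varepsilon>0$, and the triangle inequality gives
$$\|X'+\varepsilon Q\|_*-\|X'\|_*\le\varepsilon\,(\|X+Q\|_*-\|X\|_*).$$
Every sign near $E$ is obtained from $E$ by small rotations on the two sides, so it is the sign of a matrix near $X$.

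The three sets are semialgebraic. We use standard facts about such sets [14]. Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. A subset of a manifold with empty interior has smaller dimension, and hence measure zero. Semialgebraic maps do not raise dimension, and they lower it by at most the largest dimension of a fiber. In particular, the almost-everywhere statements below also hold for fixed singular values and uniformly random $U,V$.

As an illustration, take the real $2\times2$ counterexample of [5]. After a rotation, its null space is spanned by $Q=e_1e_1^T$. For $X=uv^T$ with unit vectors $u,v$,
$$\varphi(E,\pm Q)=\pm u_1v_1+|u_2v_2|.$$
Hence $\mathcal S$ is given by $u_1^2+v_1^2<1$ and $\mathcal M$ by $u_1^2+v_1^2\le1$. A symmetric matrix of rank one cannot have trace zero, so the condition of [5] gives $\mathcal R=\mathcal M$. The matrix used in [5] has $u_1^2=v_1^2=1/2$ and lies on the boundary of $\mathcal R$.

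Is the equality case a boundary phenomenon for every operator? The next section takes up this question.

## 3. NECESSARY AND SUFFICIENT NULL SPACE CONDITIONS

Our main results are Theorems 3.1 and 3.2. The first holds without restrictions on the operator or the shape.

**Theorem 3.1.** *For every linear operator $\mathcal A$,*
$$\mathcal S=\operatorname{int}\mathcal R .$$
*That is, $\varphi(E,Q)>0$ for all nonzero $Q\in\mathcal N$ if and only if every rank-$r$ matrix in some neighborhood of $X$ is recovered. Consequently $\mathcal R\setminus\mathcal S$ has codimension at least one, and the strict inequality is necessary and sufficient for the recovery of almost every $X$.*

The example in Section 2 shows that codimension one is attained. The second theorem concerns the non-strict inequality.

**Theorem 3.2.** *Let $n_1\le n_2$, and assume one of the following:*

*a) $(r-1)n_2>12n_1^2$;*

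*b) $n_1<2r$;*

*c) $\mathbb F=\mathbb R$, $n_1=n_2=2r$ and $r\notin\{1,2,4\}$;*

*d) every measurement involves only one column of the matrix, or every measurement involves only one row.*

*Then $\mathcal M\setminus\mathcal S$ has codimension at least one. In particular, almost every rank-$r$ matrix $X$ is the unique solution of (1) if and only if*
$$\operatorname{Re}\operatorname{Tr}(U^*QV)+\|\bar U^*Q\bar V\|_*\ge0\quad\text{for all }Q\in\mathcal N .$$
*In cases b) and d), moreover, $\mathcal S=\operatorname{int}\mathcal M$.*

The operator is arbitrary in cases a), b) and c). Case d) includes matrix completion with any sampling pattern.

We need four lemmas. The first two suffice for Theorem 3.1.

**Lemma 3.3.** *Suppose that the sign $E$ of $X$ is a local minimizer of $\varphi(\cdot,Q)$ among signs of rank $r$. Then, in suitable orthonormal bases, $X$ is a positive semidefinite $n\times n$ matrix and $Q$ is a Hermitian $n\times n$ matrix that is positive semidefinite on $\ker X$. In these bases, $\varphi(E,Q)=\operatorname{Tr}Q$.*

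Deriving Hermitian structure from local minimality on a unitary orbit is an idea used in [15] for strictly convex norms. The normal form itself is close to those in [5, 6, 10].

**Lemma 3.4.** *Let $X\succeq0$ have rank $r$, and let $Q$ be Hermitian and positive semidefinite on $\ker X$. Then every neighborhood of $X$ contains a matrix $X'\succeq0$ of rank $r$ such that $X'+tQ\succeq cQ^2$ for some $t,c>0$.*

**Lemma 3.5.** *Let $X\in\operatorname{int}\mathcal M$, and let $Q\in\mathcal N$ be nonzero with $\varphi(E,Q)=0$. Write $\sigma_i=\sigma_i(Q)$. There is a Hermitian $n_1\times n_1$ matrix $H$ such that*
$$E=EE^*H^\dagger Q\tag{4}$$
*and the following hold.*

*(i) $H^2=QQ^*$, $\operatorname{Tr}H=0$, and the negative eigenvalues of $H$ are exactly $-\sigma_1,\dots,-\sigma_r$.*

*(ii) Let $B\in\mathcal N$ satisfy $\operatorname{col}B\subseteq\operatorname{col}Q$, and put $\Gamma=BQ^*+QB^*$. Then $\operatorname{Tr}(H^\dagger\Gamma)=0$. If $\sigma_r=\sigma_{r+1}$, the compression of $\Gamma$ to the $\sigma_r^2$-eigenspace of $QQ^*$ is a multiple of the identity.*

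*(iii) Suppose in (ii) that $\operatorname{Tr}(H^\dagger BB^*)=0$ and $\Gamma\ne0$. Then $\operatorname{rank}\Gamma\ge2$, and the compression of $\Gamma$ to the negative spectral subspace of $H$ is nonzero.*

We call a pair $(Q,H)$ with $0\ne Q\in\mathcal N$ *admissible* if it satisfies (i)–(iii). This is a semialgebraic condition. By (i),
$$\sum_{i\le r}\sigma_i(Q)=\sum_{i>r}\sigma_i(Q).\tag{5}$$
Hence $\operatorname{rank}Q\ge2r$, and if the rank equals $2r$, all nonzero singular values of $Q$ coincide.

**Lemma 3.6.** *Let $2\le r\le k$, and let $\mathcal V$ be a subspace of $\mathbb F^{k\times p}$ with $\dim\mathcal V>(3r+1)p/4$. Let $\mathcal L$ be a real space of Hermitian $k\times k$ matrices containing $BB^*$ for all $B\in\mathcal V$. If every element of $\mathcal L$ is determined by its leading $r\times r$ block, then $\mathcal L$ contains a matrix of rank one.*

*Proof for Theorem 3.1.* The set $\mathcal S$ is open, because $\varphi$ is continuous and the unit sphere of $\mathcal N$ is compact. Hence $\mathcal S\subseteq\operatorname{int}\mathcal R$.

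Conversely, let $X\in\operatorname{int}\mathcal R$, and suppose that $\varphi(E,Q)=0$ for a nonzero $Q\in\mathcal N$. We have $\varphi(E',Q)\ge0$ for all signs $E'$ near $E$, so Lemma 3.3 applies, with $\operatorname{Tr}Q=0$. Lemma 3.4 then gives $X'\in\mathcal R$ and $t>0$ such that $X'\succeq0$ and $X'+tQ\succeq0$. Therefore
$$\|X'+tQ\|_*=\operatorname{Tr}X'=\|X'\|_*,$$
which contradicts $X'\in\mathcal R$.

Finally, $\mathcal R\setminus\operatorname{int}\mathcal R$ is semialgebraic with empty interior, so it has positive codimension. $\square$

*Proof for Theorem 3.2.* It suffices to show that $\mathcal M\setminus\mathcal S$ has empty interior. By Lemma 3.5, every $X\in(\operatorname{int}\mathcal M)\setminus\mathcal S$ has an admissible pair satisfying (4). We treat the short cases first.

**Case b).** An admissible pair has $\operatorname{rank}Q\ge2r>n_1$, which is impossible. Hence $\operatorname{int}\mathcal M=\mathcal S$.

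**Case d).** Lemma 3.5 does not assume $n_1\le n_2$, so after transposing we may suppose that each measurement involves one column. Let $(Q,H)$ be admissible and let $v=Qe_j$ be a nonzero column. Then $B=ve_j^T$ lies in $\mathcal N$, with $BB^*=vv^*$ and $\Gamma=2vv^*$. Part (ii) gives $\operatorname{Tr}(H^\dagger BB^*)=0$, and (iii) then contradicts $\operatorname{rank}\Gamma=1$. Again $\operatorname{int}\mathcal M=\mathcal S$.

**Case c).** By (5), an admissible $Q$ can be scaled to be orthogonal. By (ii), $Q'Q^T+QQ'^T$ is a multiple of the identity for any two admissible $Q,Q'$. So the span of the admissible matrices consists of multiples of orthogonal matrices. By the Hurwitz–Radon theorem [16], its dimension is at most $\rho(2r)$, where $\rho(6)=2$ and $\rho(2r)\le2r$ for all $r$.

In (4), the projector $EE^T$ ranges over a set of dimension $r^2$, and so does the traceless symmetric orthogonal matrix $H$. The signs of the form (4) therefore make up a set of dimension at most $2r^2+\rho(2r)-1$. The manifold of all signs has dimension $2r^2+r(r-1)/2$, which is larger when $r=3$ or $r\ge5$.

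**Case a).** Here $r\ge2$, and by case b) we may assume $n\ge2r$. Put $p=n_2$ and $d=\dim_{\mathbb R}\mathbb F$, and set
$$\alpha=n^2+\frac n2,\qquad \beta=\alpha+\frac{n(n+1)}2 .$$
Since $n\ge4$, we have $\alpha+\beta\le3n^2$. Suppose that $\mathcal M\setminus\mathcal S$ has nonempty interior.

*Step 1: many admissible pairs share one $H$.* The row spaces of the matrices in this interior fill an open subset of a Grassmannian of real dimension $dr(p-r)$. By (4), each of them lies in the row space of an admissible $Q$. The $r$-dimensional subspaces of one such row space form a family of dimension at most $dr(n-r)$. So the admissible pairs form a set of dimension at least $dr(p-n)$.

Hermitian $n\times n$ matrices have real dimension at most $dn(n+1)/2$, and $rn\le n^2/2$. Hence for some $H$ the set
$$\mathcal Z=\{Q:(Q,H)\text{ is admissible}\}$$
has real dimension at least $d(rp-\alpha)$.

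All elements of $\mathcal Z$ have column space $\operatorname{col}H$. Using an eigenbasis of this space with the negative eigenvalues first, we regard them as $k\times p$ matrices, and $H$ as an invertible $k\times k$ matrix. Let $\mathcal W\subseteq\mathcal N$ be the $\mathbb F$-span of $\mathcal Z$. By (ii), applied also to $iB$ when $\mathbb F=\mathbb C$,
$$\operatorname{Tr}(H^{-1}BB'^*)=0\qquad\text{for all }B,B'\in\mathcal W.\tag{6}$$
In particular, an element of $\mathcal W$ whose first $r$ rows vanish is zero. Thus
$$rp-\alpha\le\dim_{\mathbb F}\mathcal W\le rp .$$

*Step 2: choice of a base point.* For a Hermitian $k\times k$ matrix $M$, consider the Hermitian form $f_M(B,B')=\operatorname{Tr}(MBB'^*)$ on $\mathcal W$. The union of the kernels of all forms $f_M$ of rank greater than $\beta$ has real dimension less than
$$\frac{dn(n+1)}2+d(rp-\beta)=d(rp-\alpha).$$
So we can fix $Q\in\mathcal Z$ outside this union. Define the real space
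$$\mathcal L=\{BQ^*+QB^*:B\in\mathcal W\}.$$
By (6) and (iii), every element of $\mathcal L$ is determined by its leading $r\times r$ block, and none has rank one.

*Step 3: $\mathcal L$ contains many Gram matrices.* Let $\mathcal L^\perp$ be the orthogonal complement of $\mathcal L$ among Hermitian matrices. If $M\in\mathcal L^\perp$, then $Q\in\ker f_M$, so $\operatorname{rank}f_M\le\beta$.

We now use the maximal rank argument of Flanders [17]. Choose $M_0\in\mathcal L^\perp$ with $f_{M_0}$ of maximal rank, and put $\mathcal V=\ker f_{M_0}$. Every $f_M$ with $M\in\mathcal L^\perp$ vanishes on $\mathcal V\times\mathcal V$. Otherwise the Schur complement of $f_{M_0}+\varepsilon f_M$ on $\mathcal V$, which is $\varepsilon f_M|_{\mathcal V}+O(\varepsilon^2)$, would be nonzero, and the rank would increase.

It follows that $BB^*\in\mathcal L$ for all $B\in\mathcal V$. Moreover,
$$\dim\mathcal V\ge rp-\alpha-\beta\ge rp-3n^2>rp-\frac{(r-1)p}4=\frac{(3r+1)p}4 .$$
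Lemma 3.6 gives a matrix of rank one in $\mathcal L$, contradicting Step 2. $\square$

The next two examples show that the exceptions in a) and c) cannot be removed.

**Example 1 (rank one).** Let $\mathbb F=\mathbb R$ and let $n_1,n_2$ be even. Choose orthogonal matrices $J_1,J_2$ with $J_i^2=-I$, and let $\mathcal N=\{Q:J_1Q=QJ_2\}$. Every $Q\in\mathcal N$ has $\sigma_1=\sigma_2$, so by (3) every rank-one $X$ lies in $\mathcal M$. But $J_1XJ_2\ne X$ has the same nuclear norm as $X$, and $X-J_1XJ_2\in\mathcal N$. Thus $\mathcal R$ is empty, however large $n_2$ is.

**Example 2 (ranks two and four).** Identify $\mathbb R^{2r}$ with the quaternions if $r=2$ and with the octonions if $r=4$. Let $\mathcal N$ consist of the left multiplications $L_q$. These are multiples of orthogonal matrices, so by (3) every rank-$r$ matrix lies in $\mathcal M$.

Let the columns $v_a$ of $V_0$ be $1,i$ in the first case and $1,i,j,\ell$ in the second, where $i,j,\ell$ are the standard generators. We have $\langle v_a,qv_b\rangle=\langle v_a\bar v_b,q\rangle$, and the products $v_a\bar v_b$ with $a<b$ are linearly independent imaginary units. So at $(U,V)=(-V_0,V_0)$, the map sending $q$ to the skew-symmetric part of $U^TL_qV$ is surjective and vanishes at $q=1$.

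For all nearby $(U,V)$, its kernel therefore contains a unit $q$ near $1$, and $A=U^TL_qV$ is symmetric and negative definite. The two diagonal $r\times r$ blocks of a $2r\times2r$ orthogonal matrix have the same singular values. Hence $\varphi(UV^T,L_q)=\operatorname{Tr}A+\|A\|_*=0$. Thus $\mathcal M\setminus\mathcal S$ contains an open set, and by Theorem 3.1 almost no matrix in that set is recovered.

For $r\ge2$, we do not know whether the conclusion of Theorem 3.2 holds under every operator in the remaining sizes, which include square matrices with $r<n/2$. However, the discrepancy never exceeds one unit of rank. If $\mathbb P_r$ denotes probability for a uniformly random sign of rank $r$, and $r+1<n$, then every operator satisfies
$$\mathbb P_{r+1}(\mathcal M)\le\mathbb P_r(\mathcal S)=\mathbb P_r(\mathcal R)\le\mathbb P_r(\mathcal M).$$
For the first inequality, note that almost every rank-$(r+1)$ sign $E^+$ in $\mathcal M$ is an interior point. Delete one of its singular pairs to obtain $E$. Subgradients at $E^+$ are subgradients at $E$, so $\varphi(E,Q)\ge\varphi(E^+,Q)\ge0$ on $\mathcal N$. If both vanished for some $Q\ne0$, then (5) at rank $r+1$ and (3) would give $\varphi(E,Q)\ge2\sigma_{r+1}(Q)>0$, a contradiction.

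## 4. Comparisons with sparse recovery

For $\ell_1$ minimization, a real vector $x$ with support $K$ is recovered exactly when
$$\langle\operatorname{sign}(x_K),y_K\rangle+\|y_{K^c}\|_1>0$$
for all nonzero $y$ in the null space. As observed in [5], strictness is necessary here, although it is not for matrices. Theorem 3.1 reconciles the two facts. In both problems the strict inequality describes the interior of the recovery region. For vectors of a given sparsity that region is already open, because the sign is locally constant.

Theorem 3.2 has no such analogue for real vectors. If the null space is spanned by $e_1-e_2$, every $x$ with $x_1\ne0=x_2$ is a minimizer and none is unique. The sign of a matrix varies continuously. Non-uniqueness on an open set must persist under all these variations, and this is what forces the algebraic structure in Lemma 3.5.

## Appendix

### A. Proof for Lemma 3.3

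By taking adjoints, we may assume $n_1\le n_2$. We use the coordinates in (2). For skew-Hermitian $K_1,K_2$, the function
$$t\mapsto\varphi(e^{tK_1}Ee^{tK_2},Q)=\varphi(E,e^{-tK_1}Qe^{-tK_2})$$
has right derivative $\max_W\langle W,-K_1Q-QK_2\rangle$ at zero. Here $W=\operatorname{diag}(I_r,Z)$, and $Z$ ranges over the subgradients of the nuclear norm at $D$.

This derivative is nonnegative for all $(K_1,K_2)$. The linear functionals in the maximum form a compact convex set, so by separation one of them is zero. For the corresponding $W$, both $QW^*$ and $W^*Q$ are Hermitian. Hence
$$A=A^*,\qquad C=ZB^*,\qquad B=C^*Z .$$

By the form of the subgradients, we can choose $\bar U,\bar V$ so that $D=[D_0\ 0]$ and $Z=[Z_0\ 0]$, with $D_0,Z_0$ square, diagonal and nonnegative. Write $B=[B_0\ B_1]$ accordingly. Then $B_1=0$, $C=Z_0B_0^*$ and $B_0^*=Z_0C$. Thus $(I+Z_0)(C-B_0^*)=0$, and so $C=B_0^*$.

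Therefore $Q$ is a Hermitian $n\times n$ matrix with lower right block $D_0\succeq0$, while $X=\operatorname{diag}(\Sigma,0)$. Finally, $\varphi(E,Q)=\operatorname{Tr}A+\operatorname{Tr}D_0=\operatorname{Tr}Q$. $\square$

### B. Proof for Lemma 3.4

Let $T=I+\varepsilon Q$, where $\varepsilon>0$ and $\varepsilon\|Q\|\le1/2$. Then $TQT\succeq Q+\varepsilon Q^2$. Write a vector as $z=u+w$ with $u\in\operatorname{col}X$ and $w\in\ker X$. Since $w^*Qw\ge0$,
$$z^*Qz=w^*Qw+2\operatorname{Re}(u^*Qz)-u^*Qu\ge-\frac\varepsilon2|Qz|^2-\Big(\frac2\varepsilon+\|Q\|\Big)|u|^2 .$$
Take $t>0$ with $t(2/\varepsilon+\|Q\|)\le\sigma_r(X)$. Then $X+tTQT\succeq(t\varepsilon/2)Q^2$.

The matrix $X'=T^{-1}XT^{-1}$ is positive semidefinite of rank $r$ and tends to $X$ as $\varepsilon\to0$. Since $T$ commutes with $Q$ and $\|T\|\le2$, it satisfies $X'+tQ\succeq(t\varepsilon/8)Q^2$. $\square$

### C. Proof for Lemma 3.5

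Lemma 3.3 applies. So we may assume that $X\succeq0$, and that $Q$ is Hermitian, traceless and positive semidefinite on $\mathcal Y=\ker X\subseteq\mathbb F^n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Q$. Then $\lambda_1>0$, and $\lambda_{n-r}\ge0$ because $\dim\mathcal Y=n-r$.

**Step 1: $\lambda_1+\lambda_{n-r+1}\le0$.** Suppose otherwise, and scale $Q$ so that $\lambda_1=1$. Let $x$ be a corresponding unit eigenvector. In this step we may move $X$ slightly, since it is an interior point of $\mathcal M$.

If $\mathcal Y\perp x$, replace $\mathcal Y$ by $\{w+\psi(w)x:w\in\mathcal Y\}$ for a small nonzero linear functional $\psi$. The matrix $Q$ remains positive semidefinite on this subspace. After applying Lemma 3.4, we may therefore assume that $\mathcal Y\not\perp x$ and that, for some $c>0$,
$$w^*Qw\ge c|Qw|^2\qquad\text{for all }w\in\mathcal Y .\tag{7}$$

There is a unit vector $y\perp x$ in the span of the eigenvectors for $\lambda_2,\dots,\lambda_{n-r+1}$ such that
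$$y^*(Q+I)w=\gamma\,x^*w\qquad\text{for all }w\in\mathcal Y\tag{8}$$
with some real $\gamma$. Indeed, proportionality of the two functionals imposes $n-r-1$ linear conditions on a space of dimension $n-r$, and a unimodular multiple of $y$ makes $\gamma$ real. By our supposition, $y^*Qy>-1$.

Put $K=xy^*-yx^*$. By (8), the form
$$KQ+QK=xy^*(Q+I)-(Q+I)yx^*$$
vanishes on $\mathcal Y\times\mathcal Y$. On $\mathcal Y$ we also have $|Kw|=O(|Qw|)$, because $x^*w=x^*Qw$ and $y^*w=\gamma x^*w-y^*Qw$. By (7), the form
$$(I+tK)^*Q(I-tK)=Q-t(KQ+QK)-t^2K^*QK$$
is then Hermitian and positive semidefinite on $\mathcal Y$ for small $t$.

Let $W=(I+tK)(I-tK)^{-1}$, which is unitary, and let $P$ be the orthogonal projector with kernel $(I-tK)\mathcal Y$. We have shown that the compression of $W^*Q$ to $\ker P$ is positive semidefinite. Since
$$W=I+\frac{2tK-2t^2(xx^*+yy^*)}{1+t^2},$$
we obtain, for small $t\ne0$,
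$$\varphi(WP,Q)=\varphi(P,W^*Q)=\operatorname{Re}\operatorname{Tr}(W^*Q)=-\frac{2t^2}{1+t^2}(1+y^*Qy)<0 .$$
But $WP$ tends to the sign of $X$ as $t\to0$. This contradicts $X\in\operatorname{int}\mathcal M$.

**Step 2: the matrix $H$.** Return to the original $X$, and let $H$ be the Hermitian matrix $Q$, padded to size $n_1\times n_1$. Step 1 gives (i).

The matrix $Q$ has exactly $r$ negative eigenvalues and is positive semidefinite on $\mathcal Y+\ker Q$. This subspace therefore has dimension at most $n-r$, so $\ker Q\subseteq\mathcal Y$. Hence $\operatorname{col}X\subseteq\operatorname{col}Q$, which gives (4).

From now on we discard the rows outside $\operatorname{col}Q$ and write
$$Q=[H\ \ 0],\qquad H=\operatorname{diag}(q_1,\dots,q_k),\qquad q_1,\dots,q_r<0<q_{r+1},\dots,q_k .$$
Apply Lemma 3.4, and repeat the preceding argument for the nearby matrix. This gives a $k\times k$ orthogonal projector $P$ of rank $r$ such that $P\in\operatorname{int}\mathcal M$ and $H$ is positive definite on $\ker P$.

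**Step 3: a variational inequality.** Let $B$ be as in (ii), and put $Q_\varepsilon=Q+\varepsilon B\in\mathcal N$ for small real $\varepsilon$. For Hermitian $G$ near $H$, define
$$\Delta=Q_\varepsilon Q_\varepsilon^*-G^2,\qquad H'=G\,(I+G^{-1}\Delta G^{-1})^{1/2}=G+\tfrac12\Delta G^{-1}+O(\|\Delta\|^2).$$
Then $H'H'^*=Q_\varepsilon Q_\varepsilon^*$. So $W'=H'^{-1}Q_\varepsilon$ has orthonormal rows and is close to $[I\ \ 0]$. Thus $PW'$ is a sign near $P$, and
$$0\le\varphi(PW',Q_\varepsilon)=\varphi(P,H').$$

Near a positive definite matrix the nuclear norm is smooth, and its gradient at every positive definite matrix is the identity. Applying this to the compressions of $H'$ and $G$ to $\ker P$ gives $\varphi(P,H')=\operatorname{Re}\operatorname{Tr}H'+O(\|\Delta\|^2)$. Hence there is a constant $C_0$ such that
$$\operatorname{Tr}G+\tfrac12\operatorname{Tr}(G^{-1}\Delta)\ge-C_0\|\Delta\|^2\tag{9}$$
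for all small $\varepsilon$ and all Hermitian $G$ near $H$.

**Step 4: proof of (ii).** Take $G$ near $H$ with $G^2=H^2$. It has the same eigenvalues as $H$, so $\operatorname{Tr}G=0$, and $\Delta=\varepsilon\Gamma+\varepsilon^2BB^*$. Using both signs of $\varepsilon$ in (9), we get $\operatorname{Tr}(G^{-1}\Gamma)=0$. The choice $G=H$ gives the first claim.

Suppose that $\sigma_r=\sigma_{r+1}=\sigma$. On the $\sigma^2$-eigenspace of $H^2$ we have $H=\sigma(I-2\Pi)$ for a projector $\Pi\ne0,I$. We may form $G$ by replacing $\Pi$ with any nearby projector $\Pi'$ on that eigenspace. So $\operatorname{Tr}(\Pi'\Gamma)$ is constant on an open subset of a Grassmannian, and by analyticity on all of it. The largest $\operatorname{rank}\Pi$ eigenvalues of the compression of $\Gamma$ thus have the same sum as the smallest $\operatorname{rank}\Pi$ eigenvalues. Hence this compression is a multiple of the identity.

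**Step 5: proof of (iii).** By (ii), $\Gamma_{ij}=0$ whenever $q_i+q_j=0$. Define a Hermitian matrix $H_1$ by $(H_1)_{ij}=\Gamma_{ij}/(q_i+q_j)$, with value $0$ at those pairs. Then $HH_1+H_1H=\Gamma$ and $\operatorname{Tr}H_1=\frac12\operatorname{Tr}(H^{-1}\Gamma)=0$.

For $G=H+\varepsilon H_1$ we have $\operatorname{Tr}G=0$ and $\Delta=\varepsilon^2(BB^*-H_1^2)$. Dividing (9) by $\varepsilon^2$ and letting $\varepsilon\to0$ gives
$$0=\operatorname{Tr}(H^{-1}BB^*)\ge\operatorname{Tr}(H^{-1}H_1^2)=\frac12\sum_{q_i+q_j\ne0}\frac{|\Gamma_{ij}|^2}{q_iq_j(q_i+q_j)}.\tag{10}$$
By (i), the denominators are positive unless both $i\le r$ and $j\le r$. So if the leading $r\times r$ block of $\Gamma$ vanishes, then $\Gamma=0$.

Suppose finally that $\Gamma=\pm vv^*\ne0$, and put $m_i=|v_i|^2/q_i$. By (ii), $\sum_im_i=0$, so
$$\mu:=\sum_{i>r}m_i=-\sum_{i\le r}m_i>0 .$$
If $\sigma_r=\sigma_{r+1}$, then (ii) forces $v$ to vanish on the corresponding eigenspace, which has dimension at least two. In all cases, therefore,
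$$a:=\min\{|q_i|:i\le r,\ v_i\ne0\}\ >\ a':=\max\{q_j:j>r,\ v_j\ne0\}.$$
The sum in (10) equals $\sum m_im_j/(q_i+q_j)$. Its mixed terms are nonnegative, so it is at least
$$\frac{\mu^2}{2a'}-\frac{\mu^2}{2a}>0 .$$
This contradicts (10). $\square$

### D. Proof for Lemma 3.6

An element $B\in\mathcal V$ is determined by its first $r$ rows, since $BB^*=0$ when they vanish.

**Step 1: passing to a well-spread subspace.** For a subspace $\mathcal U\subseteq\mathbb F^r$, let $\mathcal V_{\mathcal U}$ consist of those $B\in\mathcal V$ whose top $r\times p$ block has its columns in $\mathcal U$. Choose $\mathcal U$ to maximize
$$\dim\mathcal V_{\mathcal U}-\tfrac34p\dim\mathcal U,$$
with $s=\dim\mathcal U$ as small as possible. The maximum exceeds $p/4$, by the hypothesis at $\mathcal U=\mathbb F^r$. It is also at most $sp/4$. Hence $s\ge2$.

Using an orthonormal basis of $\mathcal U$, write the top block of $B\in\mathcal V_{\mathcal U}$ as an $s\times p$ matrix $A$. These matrices form a space $\mathcal T$, and $B$ is a linear function of $A$. If $Z$ is a $t\times s$ matrix of rank $t\ge1$, comparing $\mathcal U$ with its subspace $\ker Z$ gives
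$$\dim Z\mathcal T>\tfrac34tp .$$

For a Hermitian $s\times s$ matrix $M$, define $g_M(A)=\operatorname{Tr}(MAA^*)$ on $\mathcal T$. If $M$ has rank $t\ge1$, write $M=Z^*\Lambda Z$ with $\Lambda$ invertible of size $t$. Then $g_M$ is the pullback of a nondegenerate form on $\mathbb F^{t\times p}$ restricted to $Z\mathcal T$, which has codimension less than $tp/4$. Restriction lowers the rank of a form by at most twice the codimension, so
$$\operatorname{rank}g_M>tp/2.\tag{11}$$
In particular, $g_M$ determines $M$, and the matrices $AA^*$ span all Hermitian $s\times s$ matrices.

**Step 2: each row of $B$ is a fixed combination of the rows of $A$.** Let $b(A)$ be one row of $B$, and let $c\in\mathbb F^s$ be a row vector. By the hypothesis on $\mathcal L$, the matrix $BB^*$ is a real-linear function of $AA^*$. Therefore
$$|b(A)-cA|^2=g_{M(c)}(A),\qquad M(c)=c^*c-L(c)+M_0,$$
where $L$ is a real-linear map with Hermitian values. The form on the left is nonnegative and has rank at most $p$. By (11), $M(c)$ has rank at most one, and it is then positive semidefinite, for every $c$.

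If $cz=0$, then $z^*M(\tau c)z$ is a nonnegative affine function of $\tau\in\mathbb R$. Thus
$$z^*L(c)z=0\qquad\text{whenever }cz=0.\tag{12}$$
Taking $z=e_i$ shows that $L(c)_{ii}=2\operatorname{Re}(\bar c_im_i)$ for some row vector $m$. Replacing $b(A)$ by $b(A)-mA$, we may assume that $L(c)$ has zero diagonal.

For $i\ne j$, taking $z=c_je_i-c_ie_j$ in (12) now gives
$$\operatorname{Re}\big(c_i\bar c_jL(c)_{ij}\big)=0\qquad\text{for all }c.$$
Over $\mathbb R$, this forces $L(c)_{ij}=0$. Over $\mathbb C$, write $L(c)_{ij}=\xi(c)+\overline{\eta(c)}$ with $\xi,\eta$ complex-linear. The terms of degree two in $c$ and degree one in $\bar c$ give
$$\bar c_jc_i\,\xi(c)+\bar c_ic_j\,\eta(c)=0,$$
so $\xi=\eta=0$.

Hence $L=0$, and $c^*c+M_0$ has rank at most one for all $c$. Since $s\ge2$, this forces $M_0=0$. The original row therefore equals $mA$.

**Step 3: conclusion.** By Step 2, $B=CA$ on $\mathcal V_{\mathcal U}$ for a fixed nonzero matrix $C$. So $\mathcal L$ contains $CAA^*C^*$ for all $A\in\mathcal T$. By Step 1, it contains $CGC^*$ for every Hermitian $G$. Taking $G=zz^*$ with $Cz\ne0$ gives a matrix of rank one. $\square$
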